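# The Price of Removing the Anchor: Degree–Size Tradeoffs for Noise-Stable Tensor Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning Tucker factors to fixed anchors gives a continuous code of linear size with a multilinear decoder, but only for tensors that overlap the anchors. We study the cost of dropping this condition. Consider tensors of order $q+1$ and side $n$ with a fixed rank $r$ in $q$ modes. Suppose that the encoder is continuous on all of them, and that the decoder is a polynomial of fixed degree $d$ whose output stays bounded in mean square under Gaussian noise at the scale of the code. We prove that the code needs $\Omega(n^{1+q/d})$ coordinates, even if the decoder may err by $1/4$ on the unit ball. We match this bound with exact multilinear codes whenever $d\ge q+1$ and $d\equiv0$ or $1\pmod q$. At the degree of the anchored decoders, the optimal size is therefore $\Theta(n^{3/2})$ for matrices and $\Theta(n^{5/3})$ for third-order tensors. For exact matrix codes, the optimal size is $\Theta(nr(n/r)^{1/d})$, uniformly in $r\le n/2$. The lower bound combines a Borsuk–Ulam theorem with Gaussian smoothing.

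## 1 Introduction

A diffusion model for large tensors is cheaper to train on a short code, or *primitive*, than on the tensor itself. Lyu et al. [1] obtain such codes by aligning Tucker factors to anchor matrices through orthogonal Procrustes (OP) alignment. Their matrix and tensor Grassmannian primitives (MGPs and TGPs) have size linear in the side length, and are decoded by one multilinear product. Their main theorems show that these encoders are homeomorphisms.

The theorems require *anchor overlap*: no factor subspace may contain a direction orthogonal to its anchor. The excluded tensors form a null set, but near that set arbitrarily close tensors receive distant codes. Lyu et al. suggest multi-anchor alignment as a way to relax the assumption. One could also abandon factor matrices and look for a different code. This leads to the question:

> *How long must a primitive be if it is continuous on all low-rank tensors and keeps a stable decoder of low degree?*

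We measure stability with the perturbation that diffusion models use. The code is scaled so that its coordinates have mean square at most one, and Gaussian noise of variance at most one is added. The *noise gain* $\kappa$ is the largest root-mean-square norm of the decoded tensor, over inputs in the unit ball. Anchored MGPs and TGPs have constant noise gain.

Our results concern tensors of order $q+1$ and side $n$, with rank $r\le n/(2q)$ in $q$ modes.

- **A lower bound for every continuous encoder.** If the code has size $L$, the decoder is a polynomial of degree $d$, and the error on the unit ball is at most $1/4$, then
$$\kappa^2\left[C_qd^6\left(1+\frac{L}{nr}\right)\right]^d\ \ge\ \frac{n^q}{r}.$$
No Lipschitz, equivariance or computability condition is placed on the encoder.
- **Tightness for matrices.** For every fixed $d\ge2$, exact codes with a $d$-linear decoder and constant noise gain achieve the optimal size $\Theta(nr(n/r)^{1/d})$.
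- **Tightness for tensors.** For fixed $r$ and bounded noise gain, the optimal size is $\Theta(n^{1+q/d})$ whenever $d\ge q+1$ and $d\equiv0$ or $1\pmod q$. This covers every $d\ge3$ for third-order tensors.

Thus the anchor condition in [1] cannot be removed while keeping linear size, bounded degree and bounded noise gain.

## 2 Related Works

**Alignment and Canonicalization.** Besides [1], OP alignment of Tucker factors is used in surrogate modeling [2]. Dym, Lawrence and Siegel [3] prove that several group actions admit no continuous canonicalization. Such results exclude a continuous choice of representative. They do not exclude a short code of another kind, which is the subject of this paper.

**Nonlinear Widths and Polynomial Decoders.** Manifold widths [4] and stable widths [5] describe continuous and Lipschitz encoder–decoder pairs, and the use of Borsuk's theorem for them goes back to [4]. These notions do not restrict the degree. Without that restriction, $O(nr)$ linear measurements and a convex program recover every rank-$r$ matrix stably [6].

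Polynomial decoders are studied in model reduction [7, 8]. The closest lower bound known to us is that of Buchfink, Glas and Haasdonk [8]. It uses the fact that a degree-$d$ decoder on $\mathbb R^L$ takes values in a subspace of dimension at most $\binom{L+d}{d}$. For exact recovery this gives $L\gtrsim n^{(q+1)/d}$, which does not improve on parameter counting once $d\ge q+1$. Our bound is superlinear at every fixed degree, under the additional assumptions of continuity and bounded noise gain. Low-degree estimation bounds [9] concern a prescribed observation model, whereas our encoder is arbitrary.

**Tools.** Lemma 1 is a standard Borsuk–Ulam statement of the kind proved in [10, 11, 12]. Lemma 2 uses the PAC-Bayesian smoothing method [13], which Aden-Ali [14] applied to partial contractions of random tensors. Our construction uses the duality behind nuclear-norm recovery, the matrix deviation inequality [15], and the Wronskian subspace designs of Guruswami and Kopperty [16]. For the related rank condensers, see [17].

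## 3 Background

**Low-rank Tensors.** Tensors have modes $0,1,\dots,q$, each of size $n$, and we assume $n\ge2qr$ throughout. We identify a tensor with its mode-$0$ unfolding $X\in\mathbb R^{n\times n^q}$, and write $X_{(k)}$ for the mode-$k$ unfolding. Let
$$\mathcal M=\{X:\ \|X\|_F\le1,\ \operatorname{rank}X_{(k)}=r\text{ for }k=1,\dots,q\}.$$
The case $q=1$ is that of rank-$r$ matrices. The orthogonal projector $\Pi_k(X)$ onto the column space of $X_{(k)}$ is continuous on $\mathcal M$. We write $\mathrm{Stie}(n,r)$ for the orthonormal $r$-frames in $\mathbb R^n$, and $\xi$ for a standard Gaussian vector of the appropriate dimension. Unlabelled norms are Euclidean or Frobenius norms.

**Primitives and Noise Gain.** A *primitive of size $L$ and degree $d$* on $\mathcal N\subseteq\mathcal M$ consists of a continuous map $\Phi:\mathcal N\to\mathbb R^L$ with $\|\Phi(X)\|^2\le L$, and a polynomial map $\Psi:\mathbb R^L\to\mathbb R^{n\times n^q}$ of degree at most $d$. Its *error* is $\sup_{X\in\mathcal N}\|\Psi(\Phi(X))-X\|$. Its *noise gain* is given by
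$$\kappa^2=\sup_{X\in\mathcal N}\ \sup_{0\le\sigma\le1}\mathbb E\|\Psi(\Phi(X)+\sigma\xi)\|^2 .$$
The primitive is *global* if $\mathcal N=\mathcal M$, and *exact* if its error is zero. An exact encoder is a homeomorphism onto its image.

Bounded noise gain follows from ordinary boundedness. If $\|\Psi\|\le K$ on the ball of radius $\sqrt L$, Chebyshev's growth inequality gives $\|\Psi(y)\|\le K\max(1,2\|y\|/\sqrt L)^d$, so $\kappa\le C_dK$.

**Anchored Primitives.** Given anchors $V_{k,0}\in\mathrm{Stie}(n,r)$, let $\mathcal M_0$ be the dense open subset of $\mathcal M$ on which $V_{k,0}^\top\Pi_kV_{k,0}\succ0$ for all $k$. On $\mathcal M_0$, the TGP of [1] with one uncompressed mode stores the OP-aligned frames $\tilde V_k$ and the core $G$ in
$$X=G(\tilde V_1\otimes\cdots\otimes\tilde V_q)^\top .$$
With the code scaled as $(\sqrt{nr^q}\,G,\sqrt n\,\tilde V_1,\dots,\sqrt n\,\tilde V_q)$, it is an exact primitive of size $nr^q+qnr$ and degree $q+1$. Since $\mathbb E(\tilde V+\sigma\xi/\sqrt n)^\top(\tilde V+\sigma\xi/\sqrt n)=(1+\sigma^2)I$, it has $\kappa^2\le2^{q+1}$.

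## 4 Search for Global Primitives

We examine the obvious repair of the anchored construction, prove a lower bound for all repairs, and then attain it. All proofs are in App. A.

### 4.1 Why Is Blending Anchors Not Enough?

For matrices, one can take several anchors and continuous weights $\omega_i$, supported inside the overlap regions, with $\sum_i\omega_i^2=1$. Then
$$X=\sum_i(\omega_iX\tilde V_i)(\omega_i\tilde V_i)^\top$$
is a globally continuous factorization. A routine Borsuk–Ulam argument shows that it never compresses.

**Proposition 1.** *Let $q=1$. If $A,B:\mathcal M\to\mathbb R^{n\times s}$ are continuous and $A(X)B(X)^\top=X$ for all $X$, then $s\ge n$.*

This bound is special to the decoder $AB^\top$. As Sec. 4.3 shows, other bilinear decoders do compress. A general lower bound must therefore avoid any assumption on the form of the decoder.

### 4.2 Continuity Forces Noise Amplification

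**Theorem 1 (Lower bound).** *There is a constant $C$, depending only on $q$, such that every global primitive of size $L$, degree $d\ge1$, noise gain $\kappa$ and error at most $1/4$ satisfies*
$$\kappa^2\left[Cd^6\left(1+\frac L{nr}\right)\right]^d\ge\frac{n^q}{r}.$$

**Corollary 1.** *Every exact global primitive satisfies*
$$L\ge\max\left\{nr^q,\ \frac{c_q}{d^6}\,nr\left(\frac{n^q}{r\kappa^2}\right)^{1/d}\right\},$$
*where $c_q>0$. This bound and Thm. 1 also hold for primitives on $\mathcal M_0$ with a uniformly continuous encoder.*

Hence, even on the domain used in [1], continuity cannot be strengthened to uniform continuity at linear size, bounded degree and bounded noise gain. Thm. 1 also allows growing degree. For fixed $q$ and $r$, size $O(n)$ and bounded noise gain require $d=\Omega(\log n/\log\log n)$.

To see the idea, take $X=vv^\top$ and $z=\Phi(X)$. Each contraction $D^j\Psi(z)v$ is odd in $v$. A Gaussian observation with small signal energy carries little information, so the places where an odd function is insensitive to noise can be detected by few odd tests. Borsuk–Ulam gives one $v$ at which the tests for all $j$ vanish together. There, each contraction is dominated by its own fluctuation, and hence by higher derivatives and by the uncontracted tensors. Chaining these inequalities bounds $\|\Psi(z)v\|\approx1$ by $n^{-1/2}$ times the response of the decoder to noise of variance about $L/n$.

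### 4.3 Transported Block Primitives

The simplest case explains the exponent $3/2$. For $X=uv^\top$, split $v$ into blocks $v_J$ of length $b$. The matrices $v_Jv_J^\top/\|v_J\|$ have no sign ambiguity and cost $nb$ entries in total. For each block, also store a *transport*: a matrix that sends $v_J/\|v_J\|$ to $u$. It can be chosen from a fixed linear space of dimension $O(n)$, and it too is unaffected by $(u,v)\mapsto(-u,-v)$. The product of the two stored matrices is $uv_J^\top$, and the size is $O(nb+n^2/b)$.

In general, the rank of a block varies with $X$, which threatens continuity. The construction handles this in three steps.

*Step 1: Main trees.* In each mode, split the coordinates recursively into blocks. Store small matrices at the leaves and transports on the edges. Continuously switch off the nearly singular directions of each block.

*Step 2: Correction trees.* Switching off leaves an arbitrarily small residual. A second tree, built from redundant projections, encodes it exactly and has a negligible effect on the noise gain.

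*Step 3: Primitive construction.* For each tuple of top blocks, one from each mode, store a multilinear transport into mode $0$.

**Analysis of the Transported Block Primitive.** In the next theorem, $t$ controls the branching and $j_k$ is the number of levels in mode $k$.

**Theorem 2 (Construction).** *Let $t,j_1,\dots,j_q$ be positive integers and $d=1+\sum_kj_k$. There is an exact global primitive with a $d$-linear decoder such that*
$$L\le C_d\left(nrt+nr^q\prod_{k=1}^q\max\Big\{1,\frac{n}{rt^{j_k}}\Big\}\right),\qquad \kappa\le6^d\,r^{(q-1)/2}.$$

Let $L^*(d,K)$ be the least size of an exact global primitive of degree $d$ and noise gain at most $K$.

**Corollary 2 (Optimal size).**

1. *For $q=1$, fixed $d\ge2$ and fixed $K\ge6^d$, we have $L^*(d,K)=\Theta(nr(n/r)^{1/d})$, uniformly in $1\le r\le n/2$.*
2. *Fix $q$, $r$, a degree $d\ge q+1$ with $d\equiv0$ or $1\pmod q$, and $K\ge6^dr^{(q-1)/2}$. Then $L^*(d,K)=\Theta(n^{1+q/d})$.*

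At fixed rank, bounded noise gain and the degree used in [1], the comparison is as follows.

| Data | Degree | Size with anchor overlap [1] | Optimal size without it |
|---|---|---|---|
| Matrices | $2$ | $\Theta(n)$ | $\Theta(n^{3/2})$ |
| Third-order tensors | $3$ | $\Theta(n)$ | $\Theta(n^{5/3})$ |
| Tensors of order $p$ | $p$ | $\Theta(n)$ | $\Theta(n^{2-1/p})$ |

## 5 Conclusion and Discussion

For polynomial decoders of fixed degree and bounded noise gain, removing anchor overlap costs a power of $n$. We determined that power for matrices, for third-order tensors, and at the TGP degree in every order.

The lower bound is a worst-case statement, and does not affect datasets that stay away from the boundary of the overlap region. The upper bound is an existence result, with no claim about encoding time or Lipschitz constants. Three questions remain open: the other residues of $d$ modulo $q$ when $q\ge3$, the sharp dependence on $r$ when $q\ge2$, and whether a superlinear bound holds without any assumption on noise gain.

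## References

[1] J. Lyu, T. Yu, B. Kim, L. Zhou, C. Park, N. Shi. DiffATS: Diffusion in aligned tensor space. arXiv:2605.09275, 2026.

[2] M. Baghi, X. Liu, K. Paynabar. A product-Grassmann Tucker surrogate for parametric field prediction. arXiv:2610.34559, 2026.

[3] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. arXiv:2402.16077, 2024.

[4] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

[5] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022.

[6] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

[7] A. Bensalah, A. Nouy, J. Soffo. Nonlinear manifold approximation using compositional polynomial networks. arXiv:2502.05088, 2025.

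[8] P. Buchfink, S. Glas, B. Haasdonk. Approximation bounds for model reduction on polynomially mapped manifolds. arXiv:2312.00724, 2023.

[9] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[10] E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 1988.

[11] E. A. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.*, 1996.

[12] Y. H. Chan, S. Chen, F. Frick, J. T. Hull. Borsuk–Ulam theorems for products of spheres and Stiefel manifolds revisited. arXiv:1902.00935, 2019.

[13] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 2011.

[14] I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.

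[15] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017.

[16] V. Guruswami, S. Kopparty. Explicit subspace designs. *Combinatorica*, 2016.

[17] M. Forbes, V. Guruswami. Dimension expanders via rank condensers. *RANDOM*, 2015.

## A Proofs

### A.1 Proof of Proposition 1

A point of $\mathrm{Stie}(m,r)^q$ is a family of unit vectors $v_{a,k}$, with $a\in[r]$ and $k\in[q]$, that is orthonormal for each $k$. Order the vectors lexicographically. Call a continuous real function *signed* if it is odd or even in each vector, and odd in at least one. Its *leader* is the last vector in which it is odd.

**Lemma 1.** *A family of signed functions on $\mathrm{Stie}(m,r)^q$ has a common zero if each $v_{a,k}$ leads at most $m-a$ of them.*

*Proof.* Extend the functions to $(S^{m-1})^{qr}$ by Tietze's theorem, and restore their parities by signed averaging. Add the functions $\langle v_{b,k},v_{a,k}\rangle$ for $b<a$. Each vector now leads at most $m-1$ functions.

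Each function is a section of a line bundle over $(\mathbb{RP}^{m-1})^{qr}$. In the cohomology ring $\mathbb F_2[x_{a,k}]/(x_{a,k}^m)$, the first Stiefel–Whitney class of this bundle is the sum of the $x_{a,k}$ in which the function is odd. Without a common zero, the product of these classes would vanish. But its lexicographically leading monomial, with later variables taken as larger, is the product of the leaders. Every exponent in that monomial is at most $m-1$, so the product is nonzero. ∎

For Prop. 1, let $X(v)=r^{-1/2}\sum_av_av_a^\top$ on $\mathrm{Stie}(n,r)$. The $s$ coordinates of $B(X(v))^\top v_1$ are signed with leader $v_1$. If $s\le n-1$, they have a common zero, and there $X(v)v_1=0$. This contradicts $X(v)v_1=r^{-1/2}v_1$. ∎

### A.2 Proof of Theorem 1

Call a polynomial map $F$ between Euclidean spaces *stable at $x$* if $\mu=\mathbb EF(x+\xi)$ satisfies
$$\|\mu\|^2>64\,\mathbb E\|F(x+\xi)-\mu\|^2 .$$
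Signs are taken coordinatewise, with $\operatorname{sign}0=0$.

**Lemma 2.** *Let $F_1,\dots,F_r$ be polynomial maps on $\mathbb R^N$, and let $s\ge1$. There are linear maps $G_a$ into $\mathbb R^s$ such that the continuous functions $\varphi_a(x)=\mathbb E\operatorname{sign}(G_aF_a(x+\xi))$ satisfy, for every $x\in\mathbb R^N$,*
$$\#\{a:\ \varphi_a(x)=0\text{ and }F_a\text{ is stable at }x\}\le\frac{8(\|x\|^2+r)}{s}.$$

*Proof.* Each $\varphi_a$ is the Gaussian convolution of a bounded function, so it is continuous. Draw the $G_a$ independently with standard Gaussian entries, and put
$$K_a(y,y')=\langle\operatorname{sign}G_aF_a(y),\operatorname{sign}G_aF_a(y')\rangle .$$
This is a sum of $s$ independent variables in $[-1,1]$. Each has mean $\rho_a(y,y')=1-\frac2\pi\angle(F_a(y),F_a(y'))$, where we set $\rho_a=0$ if either vector vanishes. For $A\subseteq[r]$, let
$$Z_A=\sum_{a\in A}\left(\frac{s\rho_a-K_a}{2}-\frac s8\right).$$
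Hoeffding's lemma gives $\mathbb E_Ge^{Z_A(y,y')}\le1$. Let $\xi'$ be an independent copy of $\xi$. By Fubini's theorem, we can fix the $G_a$ so that $\sum_A\mathbb Ee^{Z_A(\xi,\xi')}\le2^r$.

The law of $(x+\xi,x+\xi')$ has relative entropy $\|x\|^2$ with respect to that of $(\xi,\xi')$. The Donsker–Varadhan inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ gives, for all $x$ and $A$,
$$\mathbb EZ_A(x+\xi,x+\xi')\le\|x\|^2+r. \tag{1}$$

Take $A$ to be the set in the statement, and let $a\in A$. Then $\mathbb EK_a(x+\xi,x+\xi')=\|\varphi_a(x)\|^2=0$. Put $\mu=\mathbb EF_a(x+\xi)$ and $e(y)=\|F_a(y)-\mu\|/\|\mu\|$. The angle between a nonzero $F_a(y)$ and $\mu$ is at most $\pi e(y)$. Hence
$$\rho_a(y,y')\ge1-2e(y)-2e(y'),$$
which also holds if either vector vanishes. Stability gives $\mathbb Ee(x+\xi)\le1/8$, so $\mathbb E\rho_a\ge1/2$. The left side of (1) is therefore at least $|A|s/8$. ∎

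*Proof of Theorem 1.* Constants in this proof depend only on $q$. Set
$$m=\lfloor n/q\rfloor,\quad J=(2^q-1)d(d+1),\quad s=\Big\lfloor\frac m{2J}\Big\rfloor,\quad\lambda^2=\frac{s}{16(q+2)J}.$$
Choose $C_0$ so that $n\ge C_0d^4$ implies $\lambda^2\ge n/(C_0d^4)\ge1$. If $n<C_0d^4$, the theorem follows from $\kappa\ge3/4$ by enlarging $C$. So assume $n\ge C_0d^4$, and put $\tau=1+L/(r\lambda^2)$.

**Test tensors.** Embed $\mathbb R^m$ in $\mathbb R^n$ and take $v\in\mathrm{Stie}(m,r)^q$. Let $u_a\in\mathbb R^n$ be the convolution $v_{a,1}*\cdots*v_{a,q}$, normalized to unit length. The convolution is nonzero because it represents a product of nonzero polynomials. Define
$$X(v)=r^{-1/2}\sum_{a=1}^ru_a\otimes v_{a,1}\otimes\cdots\otimes v_{a,q}.$$
The summands are orthonormal, and remain so after deleting any one mode $k\ge1$. For $q=1$ this uses $u_a=v_{a,1}$. Hence $X(v)\in\mathcal M$. Changing the sign of $v_{a,k}$ also changes that of $u_a$, so $z=\Phi(X(v))$ is even in every vector.

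**A common point of instability.** For $i\in[d]$, let $Q_i(x)=\Psi(\sqrt{i\tau}\,x)$. For $\emptyset\ne S\subseteq[q]$ and $0\le j\le d$, define on $\mathbb R^L\times(\mathbb R^n)^{qr}$
$$F_a^{i,S,j}(x,y)=D^jQ_i(x)[y_{a,k}:k\in S].$$
Here $D^j$ is the full tensor of $j$-th derivatives, and the bracket contracts output mode $k$ with $y_{a,k}$.

Apply Lemma 2 to each of the $J$ triples $(i,S,j)$, and evaluate $\varphi_a^{i,S,j}$ at
$$w_i=(z/\sqrt{i\tau},\ \lambda v).$$
By the symmetry of the noise, its coordinates are odd in $v_{a,k}$ for $k\in S$ and even in all other vectors. Each vector leads at most $Js\le m/2\le m-r$ of them. By Lemma 1, we can fix $v$ at which they all vanish.

We have $\|w_i\|^2+r\le(q+2)r\lambda^2$. By Lemma 2, at most $8J(q+2)r\lambda^2/s=r/2$ indices $a$ have some $F_a^{i,S,j}$ stable at $w_i$.

Write $[v_a]$ for contraction with all of $v_{a,1},\dots,v_{a,q}$. Bessel's inequality gives $\sum_a\|(\Psi(z)-X(v))[v_a]\|^2\le1/16$. So we can fix $a$ for which no $F_a^{i,S,j}$ is stable and this summand is at most $1/(8r)$. Since $X(v)[v_a]=u_a/\sqrt r$,
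$$\|\Psi(z)[v_a]\|^2\ge\frac1{4r}. \tag{2}$$

**Chaining the instabilities.** Let $\Psi_t=\mathbb E\Psi(z+\sqrt t\,\xi)$ and $g(t)=\mathbb E\|\Psi(z+\sqrt t\,\xi)\|^2$. Fix $i$. For all $S\subseteq[q]$ and $j\ge0$, put
$$p_{S,j}=\big\|\mathbb ED^jQ_i(z/\sqrt{i\tau}+\xi)[\lambda v_{a,k}:k\in S]\big\|^2 .$$
This vanishes for $j>d$. Parseval's identity for Hermite expansions states that $\mathbb E\|f(x+\xi)\|^2=\sum_l\|\mathbb ED^lf(x+\xi)\|^2/l!$ for every polynomial $f$. It gives
$$g(i\tau)=\sum_j\frac{p_{\emptyset,j}}{j!},\qquad \mathbb E\|F_a^{i,S,j}(w_i+\xi)\|^2=\sum_{T\subseteq S}\sum_{l\ge0}\frac{p_{T,j+l}}{l!}.$$
In the second formula, $S\setminus T$ is the set of modes contracted with noise, and the term $(T,l)=(S,0)$ is the squared norm of the mean. Instability therefore says that
$$p_{S,j}\le64\sum_{\substack{T\subseteq S,\ l\ge0\\(T,l)\ne(S,0)}}\frac{p_{T,j+l}}{l!}\qquad(S\neq\emptyset). \tag{3}$$

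Let $\beta=256(q+1)$, $\Sigma_1=\sum_{S\ne\emptyset}\sum_j\beta^{j-|S|}p_{S,j}$ and $\Sigma_0=\sum_j\beta^jp_{\emptyset,j}$. Multiplying (3) by $\beta^{j-|S|}$ and summing gives
$$\Sigma_1\le64\left((1+1/\beta)^qe^{1/\beta}-1\right)(\Sigma_0+\Sigma_1)\le\tfrac12(\Sigma_0+\Sigma_1).$$
Thus $\Sigma_1\le\Sigma_0\le\beta^dd!\,g(i\tau)$. Keeping only the term $(S,j)=([q],0)$,
$$\lambda^{2q}\|\Psi_{i\tau}[v_a]\|^2\le\beta^{q+d}d!\,g(i\tau). \tag{4}$$

**Extrapolation.** Odd Gaussian moments vanish, so $g$ is a polynomial of degree at most $d$. It is bounded by $\kappa^2$ on $[0,1]$. Chebyshev's growth inequality gives $g(t)\le\kappa^2T_d(2t-1)\le\kappa^2(4t)^d$ for $t\ge1$, where $T_d$ is the Chebyshev polynomial.

Likewise, $\Psi_t$ is a polynomial in $t$ of degree at most $d/2<d$. Its $d$-th finite difference vanishes, so
$$\Psi(z)=\sum_{i=1}^d(-1)^{i-1}\binom di\Psi_{i\tau}.$$
Together with (2) and (4), this yields
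$$\frac{\lambda^{2q}}{4r}\le4^d\beta^{q+d}d!\,(4d\tau)^d\kappa^2 .$$
Finally, use $\lambda^2\ge n/(C_0d^4)$, $\tau\le C_0d^4(1+L/(nr))$, $d!\le d^d$ and $d^{4q}\le(16^q)^d$. ∎

### A.3 Proof of Corollary 1

Fix the factor frames and let the core vary over an open set of cores with full rank in modes $1,\dots,q$. An exact encoder maps this open subset of $\mathbb R^{nr^q}$ continuously and injectively into $\mathbb R^L$. Invariance of domain gives $L\ge nr^q$. Hence $1+L/(nr)\le2L/(nr)$, and Thm. 1 gives the second bound.

A uniformly continuous encoder on the dense set $\mathcal M_0$ extends continuously to $\mathcal M$. The bounds on its norm, error and noise gain pass to the limit. ∎

### A.4 Proof of Theorem 2

For $W\in\mathbb R^{m\times b_1\cdots b_p}$, let $\|W\|_{\rm inj}$ be the maximum of $\|W(x_1\otimes\cdots\otimes x_p)\|$ over unit vectors $x_k\in\mathbb R^{b_k}$. Let $\|\cdot\|_*$ be its dual norm. For $p=1$, these are the operator and nuclear norms. We use the next two lemmas with $p=1$ and $p=q$.

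**Lemma 3 (Transports).** *If $m\ge\max_kb_k$, there are $\ell\le C_pmr^p$ and a linear map $H:\mathbb R^\ell\to\mathbb R^{m\times b_1\cdots b_p}$ with the following properties.*

*(a) $\mathbb E\|H(\xi)x\|^2\le16$ for every product $x=x_1\otimes\cdots\otimes x_p$ of unit vectors.*

*(b) Let $P=P_1\otimes\cdots\otimes P_p$, where the $P_k$ are orthogonal projectors of rank at most $r$, and let $\|W\|_{\rm inj}\le1$. Then some $h$ satisfies $H(h)P=WP$, $\|h\|\le\sqrt\ell/2$ and $\|H(h)\|_{\rm inj}\le3$.*

*Proof.* For a standard Gaussian linear map $\mathcal G$ into $\mathbb R^\ell$ and a bounded set $T$, the matrix deviation inequality [15] states that
$$\mathbb E\sup_{Z\in T}\big|\|\mathcal GZ\|-\sqrt\ell\,\|Z\|\big|\le C\,\mathbb E\sup_{Z\in T}|\langle\xi,Z\rangle| .$$
Take $T$ to be the unit ball of $\|\cdot\|_*$. A net argument on the $p+1$ spheres gives $\mathbb E\|\xi\|_{\rm inj}\le C_p\sqrt m$. So there is an integer $C_1=C_1(p)\geq 1$ such that, for every $\ell$, some $\mathcal G$ satisfies
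$$\big|\|\mathcal GZ\|-\sqrt\ell\,\|Z\|\big|\le C_1\sqrt m\,\|Z\|_*\quad\text{for all }Z. \tag{5}$$
Set $\ell=4C_1^2mr^p$ and $H=(4r^{p/2}/\ell)\,\mathcal G^*$.

For (a), inequality (5) gives $\|\mathcal G(e_ix^\top)\|\le2\sqrt\ell$. Hence
$$\mathbb E\|H(\xi)x\|^2=\sum_{i\le m}\|H^*(e_ix^\top)\|^2\le64mr^p/\ell\le16 .$$

For (b), let $Z=ZP$. Choose $W_0$ with $\|W_0\|_{\rm inj}\le1$ and $\langle Z,W_0\rangle=\|Z\|_*$. We may replace $W_0$ by $W_0P$, and then $\|W_0\|^2\le r^p$. For every $Z'$, (5) gives
$$\|Z\|_*\le\|Z'\|_*+r^{p/2}\|Z-Z'\|\le\|Z'\|_*+\sqrt{r^p/\ell}\,\|\mathcal G(Z-Z')\|+\tfrac12(\|Z\|_*+\|Z'\|_*).$$
Therefore
$$\langle Z,W\rangle\le\|Z\|_*\le\inf_{Z'}\left(3\|Z'\|_*+\tfrac{\sqrt\ell}2\|H^*(Z-Z')\|\right).$$
The right side is the support function of the compact convex set
$$\mathcal K=\{W':\|W'\|_{\rm inj}\le3\}\cap\{H(h):\|h\|\le\sqrt\ell/2\}.$$
Since the inequality holds for all $Z=ZP$, separation gives $WP\in\mathcal KP$. ∎

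The columns of a Kronecker product are product vectors. So if $\|H(h)\|_{\rm inj}\le4$ and $0\le\sigma\le1$, part (a) gives, for any fixed matrices $D_k$,
$$\mathbb E\|H(h+\sigma\xi)(D_1\otimes\cdots\otimes D_p)\|^2\le32\prod_k\|D_k\|^2. \tag{6}$$

Let $S(X)\in\mathbb R^{b\times n}$ be continuous on $\mathcal M$ with rank at most $r$. Let $\theta>0$, and let $f:[0,\infty)\to[0,1]$ be continuous and zero on $[0,\theta]$. Define the *soft frame* $(\hat S,\Gamma)$ by functional calculus:
$$\hat S=S\max(S^\top S,\theta)^{-1/2},\qquad\Gamma=f(S^\top S).$$
Both matrices are contractions, both are continuous in $X$, and $\hat S^\top\hat S\,\Gamma=\Gamma$.

**Lemma 4 (Continuous transports).** *Let $H$ be as in Lemma 3, and let $(\hat S_k,\Gamma_k)$ be soft frames with $\hat S_k\in\mathbb R^{b_k\times n}$. Let $T(X)\in\mathbb R^{m\times n^p}$ be continuous with $\|T\|_{\rm inj}\le1$. There is a continuous $h:\mathcal M\to\mathbb R^\ell$ with*
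$$H(h)\bigotimes_k(\hat S_k\Gamma_k)=T\bigotimes_k\Gamma_k,\qquad\|h\|^2\le\ell,\qquad\|H(h)\|_{\rm inj}\le4 .$$

*Proof.* The three conditions are convex in $h$. By a partition of unity, it suffices to find a continuous solution near each $X_0$.

For each $k$, choose a number in $(0,\theta_k)$ that is not an eigenvalue of $S_kS_k^\top$ at $X_0$. Let $P_k(X)$ be the spectral projector of $S_kS_k^\top$ above that number. Near $X_0$ it is continuous, has constant rank at most $r$, and satisfies $P_k\hat S_k\Gamma_k=\hat S_k\Gamma_k$. Put $P=\bigotimes_kP_k$ and $W=T\bigotimes_k\hat S_k^\top$, so that $\|W\|_{\rm inj}\le1$. The equation $H(h)P=WP$ implies the required identity.

By Lemma 3(b), the map $\mathcal L_X:h\mapsto H(h)P(X)$ is onto $\{Z:Z=ZP(X)\}$. It thus has constant rank and a continuous pseudoinverse near $X_0$. Take $h_0$ from Lemma 3(b) at $X_0$, and set
$$h(X)=h_0+\mathcal L_X^+(WP-\mathcal L_Xh_0).$$
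This solves the equation and equals $h_0$ at $X_0$, so the norm bounds hold nearby. ∎

**Lemma 5 (Redundant projections; the design is from [16]).** *Let $2r\le b\le b'$ and $N=4\lceil b'/b\rceil$. There are $U_1,\dots,U_N\in\mathbb R^{b\times b'}$ such that every nonzero $Z\in\mathbb R^{b'\times b'}$ of rank at most $r$ has $U_cZU_c^\top\ne0$ for some $c$.*

*Proof.* Identify $\mathbb R^{b'}$ with the polynomials of degree less than $b'$. Let $U_c$ list the derivatives of orders $0,\dots,b-1$ at the point $c$.

Let $\mathcal V$ be a subspace of dimension $1\le s\le r$, and put $e_c=\dim(\mathcal V\cap\ker U_c)$. The Wronskian of a basis of $\mathcal V$ is nonzero, has degree less than $sb'$, and is independent of the basis up to a scalar. Choosing $e_c$ basis elements in $\ker U_c$ shows that it vanishes at $c$ to order at least $e_c(b-s+1)\ge e_cb/2$. Hence $\sum_ce_c<sN/2$.

Apply this to the column and row spaces of $Z$, with $s=\operatorname{rank}Z$, obtaining $e_c$ and $e_c'$. Sylvester's inequality gives $\operatorname{rank}(U_cZU_c^\top)\ge s-e_c-e'_c$, which is positive for some $c$. ∎

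*Proof of Theorem 2.* Define the continuous matrices
$$Y_1=(X_{(1)}X_{(1)}^\top)^{1/2},\qquad Y_k=\Pi_k/\sqrt r\quad(k\ge2),\qquad W=X(Y_1^+\otimes I\otimes\cdots\otimes I).$$
The mode-$1$ unfolding of $W$ is a partial isometry. Hence
$$X=r^{(q-1)/2}\,W(Y_1\otimes\cdots\otimes Y_q),\qquad\|W\|_{\rm inj}\le1,\qquad\|Y_k\|\le1. \tag{7}$$

**Trees.** Fix a mode and write $Y,\Pi,j$ for $Y_k,\Pi_k,j_k$. Put $b_i=\min(n,2rt^i)$ for $1\le i\le j$, and $b_{j+1}=n$. We use trees with leaves on level $1$ and root on level $j+1$. Nodes on level $j$ are called *tops*.

A non-root node $c$ on level $i$, with parent $w$, carries a fixed matrix $U_c\in\mathbb R^{b_i\times b_{i+1}}$. Set $R_{\rm root}=I$ and $R_c=U_cR_w$. Given a source $Z\in\{Y,\Pi\}$ and a cutoff $f$, let $(\hat S_w,\Gamma_w)$ be the soft frame of $S_w=R_wZ$. Given continuous coefficients $B_w\in\mathbb R^{n\times b_1}$ at the leaves, the code of the tree consists of:

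- the $b_1\times b_1$ matrix $M_w=\hat S_w\Gamma_wB_w$ for each leaf $w$;
- for each node $c$ with non-root parent $w$, a vector $h_c$ from Lemma 4 with $H(h_c)\hat S_c\Gamma_c=\hat S_w\Gamma_w\Gamma_c$.

Here $H$ always denotes the map of Lemma 3 in the appropriate format. The decoder computes $D_w=M_wR_w$ at the leaves, and $D_w=\sum_cH(h_c)D_c$ on levels $2,\dots,j$, summing over the children of $w$.

Define $A_w=B_wR_w$ at the leaves and $A_w=\sum_c\Gamma_cA_c$ at all other nodes. Induction on the level gives
$$D_w=\hat S_w\Gamma_wA_w\quad(w\ne\text{root}),\qquad A_{\rm root}=\sum_{\text{leaves }w}\Gamma_{w_j}\cdots\Gamma_{w_1}B_wR_w, \tag{8}$$
where $w=w_1,\dots,w_j$ is the path from $w$ to its top. We build two trees whose root matrices sum to $Y$.

**The main tree.** A node on level $i+1$ has $\lceil b_{i+1}/b_i\rceil$ children. Their matrices $U_c$ select consecutive coordinate blocks, the last padded with zeros. On each level, the $R_w^\top R_w$ are then coordinate projectors that sum to $I$, and those of the children sum to that of the parent. Take
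$$Z=Y,\qquad B_w=YR_w^\top,\qquad f(x)=\min\{1,(x-\theta)_+/\theta\},$$
with $\theta>0$ chosen below. Then $\sum_wB_wR_w=Y$ and $\sum_w\|M_w\|^2\le1$.

For every node $u$ on the path of a leaf $w$, we have $B_wB_w^\top\preceq S_u^\top S_u$. Since $(1-f(x))^2x\le2\theta$, it follows that $\|(I-\Gamma_u)B_w\|_{\rm op}\le\sqrt{2\theta}$. Telescoping gives
$$\|B_w-\Gamma_{w_j}\cdots\Gamma_{w_1}B_w\|_{\rm op}\le j\sqrt{2\theta}.$$
So the residual $\Delta=Y-A_{\rm root}$ tends to zero uniformly on $\mathcal M$ as $\theta\to0$. It is continuous and satisfies $\Delta=\Pi\Delta$.

**The correction tree.** At each non-leaf node, use the matrices of Lemma 5 for the children. Take $Z=\Pi$ and $f(x)=\min\{1,(x-\theta_0)_+\}$. Let $\Lambda$ be the linear map $(B_w)\mapsto A_{\rm root}$ in (8). Its image lies in $\mathcal E_\Pi=\{E\in\mathbb R^{n\times n}:E=\Pi E\}$. We claim that there are $\theta_0,\gamma>0$ such that
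$$\|\Lambda^*E\|\ge\gamma\|E\|\qquad\text{for all rank-}r\text{ projectors }\Pi\text{ and all }E\in\mathcal E_\Pi. \tag{9}$$

The map $\Lambda$ is also defined at $\theta_0=0$, and we treat that case first. The entries of $\Lambda^*E$ are the leaf values of the recursion
$$E_{\rm root}=E,\qquad E_c=\Gamma_cE_wU_c^\top .$$
The columns of $E_w$ lie in the range of $S_w^\top$. So if $E_w\ne0$, then $S_wE_w$ is nonzero and has rank at most $r$. By Lemma 5, some child has $S_cE_wU_c^\top=U_c(S_wE_w)U_c^\top\ne0$. Since $\ker\Gamma_c=\ker S_c$, this child has $E_c\ne0$. Descending to a leaf shows that $\Lambda^*$ is injective on $\mathcal E_\Pi$.

The pairs $(\Pi,E)$ with $E\in\mathcal E_\Pi$ and $\|E\|=1$ form a compact set, and $\Lambda$ is continuous in $(\Pi,\theta_0)$. This proves (9) for some $\theta_0>0$, which we fix.

Thus $\Lambda$ is onto $\mathcal E_\Pi$, and $\Lambda^+$ is continuous with norm at most $1/\gamma$. Take $(B_w)=\Lambda^+\Delta$. The two root matrices now sum to $Y$, that is,
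$$\sum_{\text{tops }w\text{ of both trees}}\Gamma_wA_w=Y. \tag{10}$$
For any $\eta>0$, we can choose $\theta$ so small that the correction leaves satisfy $\sum_w\|M_w\|^2\le\eta^2$ on all of $\mathcal M$.

**The top layer.** Let $\mathbf w=(w^1,\dots,w^q)$ range over tuples of tops, one from each mode. Lemma 4 gives $h_{\mathbf w}$ with
$$H(h_{\mathbf w})\bigotimes_k(\hat S_{w^k}\Gamma_{w^k})=W\bigotimes_k\Gamma_{w^k}.$$
The decoder outputs
$$\Psi=r^{(q-1)/2}\sum_{\mathbf w}H(h_{\mathbf w})(D_{w^1}\otimes\cdots\otimes D_{w^q}).$$
By (8), (10) and (7), this equals $X$. The decoder is linear in the top vectors. In each mode it is also linear in the leaf matrices and in each of the $j_k-1$ levels of transports. So it is $d$-linear.

**Size.** Level $i$ of a tree has at most $8^jn/b_i$ nodes. The leaves cost $O_d(nb_1)=O_d(nrt)$ coordinates. The transports from level $i<j$ cost $O_d(nrb_{i+1}/b_i)=O_d(nrt)$. Mode $k$ has $O_d(\max\{1,n/(rt^{j_k})\})$ tops, and each $h_{\mathbf w}$ costs $O_d(nr^q)$. This proves the bound on $L$.

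In each mode, store the main leaf matrices multiplied by $\sqrt{L_0}$, where $L_0$ is their total number of entries. Store the correction leaf matrices divided by $\eta$. The decoder undoes both scalings. Each part of the code now has squared norm at most its dimension, so $\|\Phi(X)\|^2\le L$.

**Noise gain.** Add $\sigma\xi$ to the code, with $0\le\sigma\le1$. The main leaves of a mode satisfy $\sum_w\mathbb E\|D_w\|^2\le2$. For every value of the code, main nodes on one level have outputs $D_w$ with disjoint column supports, so their squared norms add. By (6), the main tops of mode $k$ satisfy
$$\sum_w\mathbb E\|D_w\|^2\le2\cdot32^{j_k-1}.$$

Distinct tuples of main tops also have disjoint column supports, and the noises in different modes are independent. Applying (6) once more, these tuples together have second moment at most $32^dr^{q-1}$.

Every other tuple contributes a positive power of $\eta$ times a polynomial in the noisy code. That polynomial depends on neither $\eta$ nor $\theta$, and the clean code lies in the ball of radius $\sqrt L$. The root-mean-square norm of these contributions therefore tends to zero uniformly as $\eta\to0$. Since $\sqrt{32}<6$, choosing first $\eta$ and then $\theta$ small enough gives $\kappa\le6^dr^{(q-1)/2}$. ∎

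### A.5 Proof of Corollary 2

The lower bounds follow from Cor. 1. For the upper bounds we apply Thm. 2.

If $d=qj+1$, take all $j_k=j$ and $t=\lceil(n^q/r)^{1/d}\rceil$. The second term in the size bound is
$$\max\{nr^q,\ n^{q+1}/t^{d-1}\}\le\max\{nr^q,\ nrt\}.$$
Hence $L=O_d(nr^q+nr(n^q/r)^{1/d})$. This proves part 1, and part 2 for $d\equiv1\pmod q$.

If $d=qj\ge q+1$, then $j\ge2$. Take $j_q=j-1$, all other $j_k=j$, and $t=\lceil n^{1/j}\rceil$. The product in the size bound is at most $t$, so $L=O_d(r^qn^{1+q/d})$. ∎
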